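# A Short Proof of the Finite-sample Bounds for Marginal MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lou, Dechter and Ihler showed that mixed dynamic importance sampling gives upper and lower confidence bounds on the marginal MAP value of a discrete graphical model at any fixed sample size. Their proof invokes the empirical Bernstein inequality of Maurer and Pontil, which rests on Bennett's inequality and a concentration theorem for the sample variance. We give a self-contained proof that needs neither. It differentiates one product and estimates one elementary integral. Under the same assumptions, it yields the original theorem with a strictly smaller confidence radius.

## 1 INTRODUCTION

Marginal MAP (MMAP) asks for the best assignment to some variables of a graphical model after the others have been summed out. Even scoring one candidate requires a partition function, so it is useful to have bounds on the optimum that can be computed by sampling. Lou *et al.* [2018] obtain such bounds from an algorithm called mixed dynamic importance sampling (MDIS).

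The difficulty in their theorem is statistical. MDIS produces independent, bounded weights with different means, and their average must be controlled through the *observed* variance. Lou *et al.* cite Maurer and Pontil [2009, Theorem 11] for this step. That result first bounds the error using the true variance. It then shows that the sample variance is rarely much smaller, using concentration of self-bounding functions [Maurer, 2006]. The earlier bound of Audibert *et al.* [2009] also has two stages, and is stated for identically distributed samples with a larger constant.

Martingale methods [Howard *et al.*, 2021; Waudby-Smith and Ramdas, 2024] avoid a separate variance estimate. However, they measure each deviation from a prediction based on earlier samples, so their radius is a different statistic from the one MDIS reports.

The work closest to ours concerns products of bets. Settling conjectures of Wang and Zhao and of Gaffke, Ming *et al.* [2026] show that a constant betting fraction may be chosen after seeing the data at no cost in confidence, even when the means differ. They prove that suitably normalized elementary symmetric polynomials form a demi-supermartingale. Zhu and Duchi [2026] and Orabona [2026] validate mean tests through multipliers that depend on all observations but one, which can be obtained by differentiating the product.

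**Our Contributions.** We prove Theorem 1 of Lou *et al.* [2018] without citing any concentration result. The proof has three steps:

1. We obtain the required case of the inequality of Ming *et al.* in a few lines, by normalizing each factor by its own mean and stopping the product as its parameter grows.
2. One integral turns this into an empirical Bernstein bound, handling the unequal means and the sample variance together.
3. We compare a sum with its largest term to return to MMAP.

The proof also replaces $\ln(2/\delta)$ by $\ln(1/\delta)$, the constant $7/3$ by $1$, and $N-1$ by $N$. As in the original, the sample size $N$ is fixed and the search does not depend on the samples.

## 2 BACKGROUND

Let $f(x_{\mathrm M},x_{\mathrm S})$ be a product of nonnegative factors over finitely many variables with finite domains, not identically zero. The MMAP value is

$$\pi^\star=\max_{x_{\mathrm M}}\pi(x_{\mathrm M}),\qquad \pi(x_{\mathrm M})=\sum_{x_{\mathrm S}}f(x_{\mathrm M},x_{\mathrm S}).$$

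For an integer $K\ge1$, the augmented model [Doucet *et al.*, 2002] is

$$f_{\rm aug}(x_{\mathrm M},x_{\mathrm S}^1,\dots,x_{\mathrm S}^K)=\prod_{k=1}^K f(x_{\mathrm M},x_{\mathrm S}^k).$$

Summing out its $K$ copies of $x_{\mathrm S}$ leaves $\pi(x_{\mathrm M})^K$.

### 2.1 MIXED DYNAMIC IMPORTANCE SAMPLING

MDIS alternates between sampling and growing an AND/OR search tree for $f_{\rm aug}$, pruning MAP configurations that it has ruled out. When sample $i$ is drawn, the tree determines a surviving set $\mathcal A_i$ that contains a maximizer of $\pi$, a bound $U_i$, and a proposal $q_i$ supported on $\{x:x_{\mathrm M}\in\mathcal A_i\}$. These satisfy

$$f_{\rm aug}(x)\le U_i\,q_i(x)\qquad\text{whenever }x_{\mathrm M}\in\mathcal A_i. \tag{1}$$

The search never consults the samples. Thus $\mathcal A_i$, $U_i$ and $q_i$ are nonrandom (condition on any random tie-breaking), and the samples $x^i\sim q_i$ are independent. Define

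$$Y_i=\frac{f_{\rm aug}(x^i)}{U_i\,q_i(x^i)},\qquad H=\Big[\frac1N\sum_{i=1}^N\frac1{U_i}\Big]^{-1},\qquad H_{\mathcal A}=\Big[\frac1N\sum_{i=1}^N\frac{|\mathcal A_i|}{U_i}\Big]^{-1}. \tag{2}$$

Lou *et al.* write $\mathrm{HM}(\boldsymbol U)$ and $\mathrm{HM}(\boldsymbol U/|\boldsymbol{\mathcal A}|)$ for these two harmonic means. For $N\ge2$, their estimate and radius are

$$\widehat Z_{\rm aug}=\frac HN\sum_{i=1}^N Y_i,\qquad \Delta=H\Bigg(\sqrt{\frac{2\widehat{\rm Var}\,\ln(2/\delta)}{N}}+\frac{7\ln(2/\delta)}{3(N-1)}\Bigg), \tag{3}$$

where $\widehat{\rm Var}$ is the sample variance of the $Y_i$ with divisor $N-1$.

### 2.2 BOUNDED IMPORTANCE WEIGHTS

Property (1) is built into the sampler [Liu *et al.*, 2015; Lou *et al.*, 2017] and is also the starting point of the original proof. We recall its verification for completeness. The rest of the paper does not use the tree.

For a node $n$, let $f_n$ be the product of the factors instantiated below $n$, let $u_n$ be its stored bound, and let $q_n$ be the sampling distribution below it. We check $f_n\le u_nq_n$ on surviving configurations, working upward to the root, where it becomes (1). Only configurations with $f_n>0$ matter, and for these all denominators below are positive.

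*Open frontier nodes.* Weighted mini-bucket elimination splits the factors and incoming messages of variable $j$ into groups. These have products $\psi_{jr}$ and weights $\rho_{jr}>0$ with $\sum_r\rho_{jr}=1$. Group $r$ sends the message $g_{jr}=(\sum_{x_j}\psi_{jr}^{1/\rho_{jr}})^{\rho_{jr}}$. Given its ancestors, $x_j$ is sampled with probability

$$\sum_r\rho_{jr}\Big(\frac{\psi_{jr}}{g_{jr}}\Big)^{1/\rho_{jr}}\ \ge\ \prod_r\frac{\psi_{jr}}{g_{jr}},$$

where the inequality compares arithmetic and geometric means. Multiply over the variables below $n$. Messages between them cancel, and the outgoing messages have product $u_n$ by definition. Hence $q_n\ge f_n/u_n$.

*Solved frontier nodes.* Here $u_n$ is exact, and using it gives the same weight as sampling from $q_n=f_n/u_n$.

*Internal nodes.* At an AND node, $f_n$, $u_n$ and $q_n$ are products over the children, with replicated subtrees counted $K$ times. An OR node selects a surviving child $c$, of weight $w_c$, with probability $w_cu_c/u_n$. On that branch $f_n=w_cf_c\le w_cu_cq_c=u_nq_n$.

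## 3 OUR PROOF

In Sections 3.1 and 3.2, $Y_1,\dots,Y_N$ are any independent random variables in $[0,1]$, and $\delta\in(0,1)$. Write

$$m_i=\mathbb E\,Y_i,\qquad \bar m=\frac1N\sum_i m_i,\qquad \bar Y=\frac1N\sum_iY_i,\qquad V=\frac1N\sum_i(Y_i-\bar Y)^2.$$

We first bound a product for all values of a parameter $\lambda$ at once. We can then choose $\lambda$ using $V$, so the true variance never enters.

### 3.1 A STOPPED PRODUCT

For $\lambda\ge0$, set

$$W(\lambda)=\prod_{i=1}^N\frac{1+\lambda Y_i}{1+\lambda m_i},\qquad G(\lambda)=\mathbf 1\Big\{\max_{0\le s\le\lambda}W(s)\le 1/\delta\Big\}.$$

Let $W_i$ and $G_i$ be the same functions with $Y_i$ replaced by $m_i$. Both are independent of $Y_i$. The product rule gives

$$W'(\lambda)=\sum_i\frac{Y_i-m_i}{(1+\lambda m_i)^2}\,W_i(\lambda).$$

Increasing $Y_i$ can only raise $W$, and so can only lower $G$. Therefore $(Y_i-m_i)G\le(Y_i-m_i)G_i$, whichever sign $Y_i-m_i$ has. Since $W_i>0$, independence gives

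$$\mathbb E\big[G(\lambda)W'(\lambda)\big]\le\sum_i\frac{\mathbb E[Y_i-m_i]\;\mathbb E[G_i(\lambda)W_i(\lambda)]}{(1+\lambda m_i)^2}=0. \tag{4}$$

Fix $T>0$ and let $\tau=\sup\{\lambda\in[0,T]:G(\lambda)=1\}$. Then

$$W(\tau)=1+\int_0^T G(\lambda)W'(\lambda)\,d\lambda .$$

The integrand is bounded, so (4) implies $\mathbb E\,W(\tau)\le1$. Now $W(\tau)$ is positive, and by continuity it equals $1/\delta$ when $G(T)=0$. Hence $\Pr[G(T)=0]\le\delta$. Letting $T\to\infty$ proves the following.

**Lemma 1.** *For independent $Y_i\in[0,1]$, with probability at least $1-\delta$ we have $W(\lambda)\le1/\delta$ for all $\lambda\ge0$.*

### 3.2 FROM THE PRODUCT TO THE SAMPLE VARIANCE

For any $y,m,a\ge0$ and $\lambda>0$,

$$y-m-\Big(a+\frac1\lambda\Big)\ln\frac{1+\lambda y}{1+\lambda m}
=\int_m^y\frac{\lambda(t-a)}{1+\lambda t}\,dt
\le\int_a^y\frac{\lambda(t-a)}{1+\lambda t}\,dt
\le\frac\lambda2(y-a)^2. \tag{5}$$

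The first inequality holds because the integrand has the sign of $t-a$, so its integral from $m$ to $a$ is nonpositive. The second uses $1+\lambda t\ge1$. Both hold for either order of the endpoints.

Take $(y,m,a)=(Y_i,m_i,\bar Y)$ and average over $i$:

$$\bar Y-\bar m\le\Big(\bar Y+\frac1\lambda\Big)\frac{\ln W(\lambda)}N+\frac{\lambda V}2 .$$

Put $\ell=\ln(1/\delta)/N$. On the event of Lemma 1 we have $\ln W(\lambda)/N\le\ell$ for every $\lambda$. Since $0\le\bar Y\le1$, it follows that

$$\bar Y-\bar m\le\ell+\inf_{\lambda>0}\Big(\frac\ell\lambda+\frac{\lambda V}2\Big)=\ell+\sqrt{2V\ell}.$$

Replacing each $Y_i$ by $1-Y_i$ preserves $V$ and reverses the sign of $\bar Y-\bar m$. We have proved an empirical Bernstein inequality.

**Lemma 2.** *For independent $Y_i\in[0,1]$, let*

$$\varepsilon=\sqrt{\frac{2V\ln(1/\delta)}N}+\frac{\ln(1/\delta)}N .$$

*Each of the bounds $\bar m\ge\bar Y-\varepsilon$ and $\bar m\le\bar Y+\varepsilon$ holds with probability at least $1-\delta$.*

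### 3.3 FINITE-SAMPLE BOUNDS FOR MARGINAL MAP

Return to the weights (2). By (1) they lie in $[0,1]$, and $q_i$ is positive at every surviving configuration where $f_{\rm aug}$ is. Therefore

$$U_i\,m_i=\sum_{x_{\mathrm M}\in\mathcal A_i}\pi(x_{\mathrm M})^K .$$

The largest term is $(\pi^\star)^K$, so the sum lies between $(\pi^\star)^K$ and $|\mathcal A_i|(\pi^\star)^K$. Dividing by $U_i$ and averaging gives

$$H_{\mathcal A}\,\bar m\le(\pi^\star)^K\le H\,\bar m. \tag{6}$$

Insert the bounds of Lemma 2 into (6), use $\widehat Z_{\rm aug}=H\bar Y$, and take $K$th roots. This proves the theorem below with radius $H\varepsilon$. Since $V\le\widehat{\rm Var}$, comparing with (3) term by term gives $H\varepsilon<\Delta$, so it also holds with radius $\Delta$.

**Theorem 1.** *Fix $K\ge1$, $N\ge2$ and $\delta\in(0,1)$. The first $N$ samples of MDIS satisfy*

$$\Pr\Big[\pi^\star\le(\widehat Z_{\rm aug}+\Delta)^{1/K}\Big]\ge1-\delta,$$

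$$\Pr\Big[\pi^\star\ge\Big(\frac{H_{\mathcal A}}{H}\,(\widehat Z_{\rm aug}-\Delta)_+\Big)^{1/K}\Big]\ge1-\delta .$$

*Both statements remain true with $\Delta$ replaced by the strictly smaller radius*

$$\Delta_0=H\Bigg(\sqrt{\frac{2V\ln(1/\delta)}N}+\frac{\ln(1/\delta)}N\Bigg).$$

The first assertion is Theorem 1 of Lou *et al.* [2018]. The notation $z_+=\max(z,0)$ only makes the root meaningful when the lower bound is vacuous. Moreover, $\Delta_0$ at level $\delta/2$ is still smaller than $\Delta$ at level $\delta$. The two original bounds therefore hold *together* with probability at least $1-\delta$.

## 4 COMPARISON WITH EARLIER PROOFS

**The original proof.** Sections 2 and 3.3 follow the reduction of Lou *et al.* The simplification is in Sections 3.1 and 3.2, which replace all of the following steps of Maurer and Pontil [2009]:

- Bennett's inequality and its inversion;
- the entropy-method tail bound for self-bounding functions;
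- the fourth-moment inequality showing that the sample variance is self-bounding;
- the comparison of the expected sample variance with the average true variance;
- the union bound joining the mean and variance estimates.

**Symmetric polynomials.** The statement of Lemma 1 is a consequence of Ming *et al.* [2026, Lemmas 2.3 and 5.1]. For positive means, $W(\lambda)$ is a weighted average of the ratios $e_k(Y)/e_k(m)$ of elementary symmetric polynomials, and they bound the largest ratio. Their result is stronger than we need. We borrow their observation that the indicator of not having crossed a level is decreasing, an idea from the theory of demimartingales [Newman and Wright, 1982]. Stopping in $\lambda$ rather than in the degree $k$ removes the polynomial expansion and reduces the demi-supermartingale lemma to the single line (4).

**Leave-one-out multipliers.** Orabona [2026] integrates the product rule to obtain terms of mean zero, and credits that use of the rule to Zhu and Duchi [2026]. Inequality (4) is an argument of the same type, and we claim no priority for its equal-means case. Those tests compare every observation with one common mean or mean bound. The denominators $1+\lambda m_i$ accommodate the changing means of MDIS, and (5) removes them again.

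**The integral estimate.** Inequality (5) is a relative of the refined arithmetic–geometric mean inequality of Cartwright and Field [1978]. Quadratic lower bounds on the logarithm are standard in the martingale methods cited above. Gupta *et al.* [2026] use one to bound the empirical likelihood statistic in terms of the sample variance. The form (5) suits our purpose because its free center $a$ can be set to $\bar Y$. The result is then linear in $\bar Y-\bar m$, and there is no quadratic inequality to solve.

## 5 CONCLUSION

The finite-sample bounds for MDIS follow from a stopped product, an integral estimate, and the comparison of a sum with its largest term. Because the product is controlled for all $\lambda$ at once, no concentration bound for the variance is needed. For each fixed sample size, the algorithm can report the smaller radius $\Delta_0$ using statistics that it already maintains.
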